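# Boundary measures: An application to the classification of solutions to the Bellman equation with Gaussian shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe the solutions to the Bellman equation that uniqueness theorems exclude by assumption, and we determine when value iteration reaches the value function. The state follows a stable, invertible autoregression with nondegenerate Gaussian shocks and is shifted by controls from a compact set. Returns grow at most exponentially. We impose a summable regret property, which holds in dimension one, for ellipsoidal control sets, and for finite control sets when the autoregression has real eigenvalues. We work with functions that have an exponential lower bound but need have no upper bound. In this class the solutions are in order-preserving bijection with the finite measures on a shell, and value iteration converges to the value function if and only if an explicit sequence of integrals of the initial function tends to zero. An example with two actions shows that the classification can fail without the regret property. For the Long–Plosser economy with logarithmic utility, i.i.d. lognormal shocks and a primitive input matrix, we find all real-valued solutions, with no bound on either side.

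Keywords: Dynamic Programming; Bellman Equation; Unbounded Returns; Martin Boundary; Value Iteration

JEL Classification: C61, O41

## 1 Introduction

Recursive methods replace an infinite horizon program by a functional equation, which is then solved by iteration. When states and returns are unbounded, the equation may have solutions other than the value function, and the iteration may converge to one of them.

The usual response is to restrict the class of functions. Stokey, Lucas and Prescott (1989) work mainly with bounded functions. Boyd (1990) uses weighted norms, Le Van and Morhaim (2002) a transversality condition, and Rincón-Zapatero and Rodríguez-Palmero (2003) local contractions.

Le Van, Morhaim and Vailakis (2008) unify the last two approaches through the theory of monotone concave operators. They criticize weighted norms for giving uniqueness only within a chosen space. In their Remarks 3.4(iv) and 3.8(iv) they also ask whether iteration from an arbitrary continuous function reaches the value function, and they show by example that it need not. Two questions remain. What are the other solutions? From which initial functions, exactly, does the iteration succeed?

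Later work has widened the sufficient conditions. Kamihigashi (2014) removes the topological assumptions. Matkowski and Nowak (2011), Ma, Stachurski and Toda (2022) and Rincón-Zapatero (2024) treat stochastic programs, and Peng, Stachurski and Yang (2026) dispense with contractivity. Wiszniewska-Matyszkiel and Singh (2021) study which terminal conditions are necessary. These papers do not describe the solutions outside the chosen class.

Less is known about those solutions. For undiscounted problems, Bertsekas (2018) records their description as an open question. You, Molu and Abraham (2025) count quadratic solutions in linear-quadratic control. Montrucchio and Stanca (2026) exhibit non-comparable fixed points of a concave utility recursion. Complete descriptions are available when a superposition principle holds. In deterministic control a maximum of solutions is a solution, which leads to the max-plus Martin boundary of Akian, Gaubert and Walsh (2009). Without control the equation is linear, and one has classical Martin theory, as in Widder (1944) and Cranston, Orey and Rösler (1983). With both control and noise, neither principle holds.

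This paper answers both questions for controlled Gaussian autoregressions that satisfy a regret property, (P.1) below, among functions with an exponential lower bound. Although the equation is nonlinear, its solutions are indexed by measures (Theorem 3.1). The basin of attraction of the value function is given by one integral test, which does not involve the returns (Theorem 3.2). Without (P.1) the classification can fail (Proposition 3.1).

In two standard growth models no lower bound is needed. Theorem 3.3 lists every real-valued solution for the logarithmic economy of Long and Plosser (1983), with i.i.d. lognormal shocks and a primitive input matrix. Theorem 3.4 gives the exact basin, among nondecreasing functions, in the one-sector case of Brock and Mirman (1972).

The idea is easiest to see in the scalar equation $h(x)=\beta\,\mathbb E h(\alpha x+\varepsilon)$. The right side maps $e^{\theta x}$ to a multiple of $e^{\alpha\theta x}$, so suitable mixtures of exponentials are solutions. Such mixtures appear in the martingales of Novikov (1990) and Novikov and Kordzakhia (2008), and we claim no novelty for the uncontrolled case. Each exponent $\theta$ corresponds to a very unlikely path along which the state escapes geometrically.

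With control, different exponents call for different actions, and a mixture is only a supersolution. An escaping path, however, reveals its own exponent. A controller who estimates $\theta$ from the current state and acts on the estimate loses, under (P.1), a bounded amount in total. One stationary rule then serves all exponents at once, and this restores linearity at infinity. The rule resembles the perturbed leader of Hannan (1957), and we analyze it by the exponential change of measure familiar from large deviations.

Section 2 proves a representation theorem for the operator without returns. Section 3 applies it to dynamic programming, first with bounded controls and then with logarithmic returns. Auxiliary proofs are in Section 4.

## 2 A Representation Theorem

Fix $\beta\in(0,1)$, a nonempty compact set $U\subset\mathbb R^d$, and an invertible matrix $A$ whose eigenvalues have modulus less than one. Put $B=A^\top$. Let $\varepsilon$ be a centered Gaussian vector with positive definite covariance $\Omega$ and density $\varphi$. The letters $C,c$ denote positive constants that may change from line to line, and $D$ is the closed unit ball.

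For a Borel function $h:\mathbb R^d\to[0,\infty]$ define
$$Lh(x)=\beta\sup_{a\in U}\mathbb E\,h(Ax+a+\varepsilon).$$
By Fatou's lemma $Lh$ is lower semicontinuous. The operator $L$ is monotone, positively homogeneous and countably subadditive.

Let
$$\sigma(\theta)=\max_{a\in U}\theta\cdot a,\qquad S=\sum_{j\ge0}A^j\Omega B^j,\qquad \Psi(\theta)=\sum_{j\ge0}\sigma(B^j\theta),$$
$$\Phi(\theta)=\tfrac12\theta\cdot S\theta+\Psi(\theta),\qquad g_\theta(x)=e^{\theta\cdot x-\Phi(\theta)}.$$
Direct computation gives
$$S=ASB+\Omega,\qquad \Phi(\theta)=\Phi(B\theta)+\sigma(\theta)+\tfrac12\theta\cdot\Omega\theta,\qquad Lg_\theta=\beta g_{B\theta}.\tag{1}$$
For a Borel measure $\nu$ put $W_\nu=\int g_\theta\,\nu(d\theta)$, and let $B_*\nu$ be the image of $\nu$ under $B$. Then
$$LW_\nu\le W_{\beta B_*\nu}.\tag{2}$$

Let $\mathcal M$ be the set of locally finite Borel measures on $\mathbb R^d$ with $\mu=\beta B_*\mu$, that is, $\mu(BE)=\beta\mu(E)$ for all Borel $E$. We call them *boundary measures*.

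Choose a norm $\|\cdot\|$ in which $B$ is a strict contraction. Every nonzero orbit of $B$ meets the shell
$$\Delta=\{\theta:\|B\theta\|\le1<\|\theta\|\}$$
exactly once. Restriction to $\Delta$ is therefore a bijection from $\mathcal M$ onto the finite measures on $\Delta$. For $\mu\in\mathcal M$ the mass of a ball grows at most polynomially in its radius. Hence $W_\mu$ is finite, and $LW_\mu\le W_\mu$.

The function $\Psi$ is the support function of the compact convex set $K=\sum_{j\ge0}A^j\,\mathrm{co}\,U$. Thus $\theta\mapsto\theta\cdot x-\Phi(\theta)$ has a unique maximizer $\vartheta(x)$, which is continuous in $x$ and satisfies $x-S\vartheta(x)\in K$. The maximum is
$$I(x)=\tfrac12\min_{y\in K}\,(x-y)\cdot S^{-1}(x-y).$$
For a Borel function $f$ define
$$N_n(f)=\beta^n\int_{|B^nS^{-1}x|\le1}|f(x)|\,e^{-I(x)}\,dx.\tag{3}$$
We call $f$ *negligible* if $N_n(f)\to0$. The negligible functions form a vector space that contains every function of exponential growth.

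Let $a(\theta)$ be the lexicographically largest maximizer of $\theta\cdot a$ on $U$. The regret from acting on the estimate $\theta+\eta$, and its integral over small errors, are
$$r(\theta,\eta)=\sigma(\theta)-\theta\cdot a(\theta+\eta),\qquad \delta(\theta)=\int_{|\eta|\le1}r(\theta,\eta)\,d\eta.$$
We use the following property:
$$\textit{(P.1)}\qquad \sup_{\theta\in\mathbb R^d}\ \sum_{j\in\mathbb Z}\delta(B^j\theta)<\infty.$$

**Lemma 2.1.** *Property (P.1) holds in each of the following cases:*

*(i) $\sigma$ is twice continuously differentiable away from the origin, for instance when $U$ is a full-dimensional ellipsoid;*

*(ii) $A$ is a multiple of the identity, for instance when $d=1$;*

*(iii) $\mathrm{co}\,U$ is a polytope and the eigenvalues of $A$ are real.*

*Proof.* See Appendix. ■

Consider the process $x_0=x$, $x_{t+1}=Ax_t+a_t+\varepsilon_{t+1}$. Here $a_t\in U$ is a Borel function of $x_t$, and the $\varepsilon_t$ are independent copies of $\varepsilon$. Write $\mathbb E_x$ for its expectation.

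Given $\theta$, put $\theta_t=B^{-t}\theta$. Write $\mathbb E_x^\theta$ for the expectation when the mean of $\varepsilon_t$ is changed to $\Omega\theta_t$. The cumulative regret
$$R_n=\sum_{t=1}^n\big(\sigma(\theta_t)-\theta_t\cdot a_{t-1}\big)$$
is nonnegative and nondecreasing in $n$. By (1),
$$g_{\theta_n}(x_n)=g_\theta(x)\,e^{-R_n}\prod_{t=1}^n e^{\theta_t\cdot\varepsilon_t-\theta_t\cdot\Omega\theta_t/2}.$$
The product is the likelihood ratio of the change of means. So for every nonnegative function $Y$ of $x_0,\dots,x_n$,
$$\mathbb E_x[Yg_{\theta_n}(x_n)]=g_\theta(x)\,\mathbb E_x^\theta[Ye^{-R_n}].\tag{4}$$
For $\mu\in\mathcal M$ we have $\beta^nW_\mu=\int g_{\theta_n}\,\mu(d\theta)$, and therefore
$$\beta^n\,\mathbb E_x[YW_\mu(x_n)]=\int g_\theta(x)\,\mathbb E_x^\theta[Ye^{-R_n}]\,\mu(d\theta).\tag{5}$$
Again by (1), the deviation $e_t=x_t-S\theta_t$ satisfies
$$e_{t+1}=Ae_t+a_t+\tilde\varepsilon_{t+1},\tag{6}$$
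where the $\tilde\varepsilon_t$ are independent copies of $\varepsilon$ under $\mathbb E_x^\theta$.

Thus $B^{-1}S^{-1}x_t$ estimates $\theta_{t+1}$. For the rest of this section we take $a_t=\pi(x_t)$, and we set
$$\pi(x)=a(B^{-1}S^{-1}x),\qquad Ph(x)=\beta\,\mathbb E\,h(Ax+\pi(x)+\varepsilon).$$
The operator $P$ is linear, and $P\le L$.

**Lemma 2.2.** *Assume (P.1).*

*(i) For every $M$ there is $C_M$ such that $|x-S\theta|\le M$ implies $\sup_t\mathbb E_x^\theta|e_t|^2\le C_M$ and $\mathbb E_x^\theta R_\infty\le C_M$.*

*(ii) Fix $\theta$, and start the process with changed means from two states at the same date. The total variation distance between the two laws of $x_n$ tends to zero.*

*Proof.* See Appendix. ■

For Borel $h\ge0$, let $\nu_n^h$ be the image of the measure $\beta^nh(\xi)e^{-I(\xi)}d\xi$ under the map $\xi\mapsto B^n\vartheta(\xi)$. Then $\nu_{n+1}^h=\beta B_*\nu_n^h$.

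**Theorem 2.1.** *[Convergence] Assume (P.1). Let $h\ge0$ be Borel and let $n\ge1$.*

*(i) $L^nh\le\varphi(0)\,W_{\nu_n^h}$.*

*(ii) For every $M$ there is $c_M>0$, independent of $h$, $n$ and $x$, such that*
$$P^nh(x)\ge c_M\int_{|x-S\theta|\le M}g_\theta(x)\,\nu_n^h(d\theta).$$

*(iii) The following are equivalent: $N_n(h)\to0$; $L^nh\to0$ uniformly on compact sets; $P^nh(x)\to0$ for some $x$. They remain equivalent when "tends to zero" is replaced by "has a finite upper limit".*

*Proof.* (i) For all $y$ and $\theta$ we have $\varphi(y)\le\varphi(0)e^{-\theta\cdot y+\theta\cdot\Omega\theta/2}$. Take $y=\xi-Ax-a$ with $a\in U$, and $\theta=\vartheta(\xi)$. By (1),
$$\varphi(\xi-Ax-a)\le\varphi(0)\,e^{-I(\xi)}g_{B\vartheta(\xi)}(x).$$
Integrating against $\beta h$ gives the case $n=1$. The other cases follow from (2).

(ii) The law of $x_n$ has the continuous density $p_n(x,\xi)=\mathbb E_x\varphi(\xi-Ax_{n-1}-a_{n-1})$. Since $R_n$ depends only on $x_0,\dots,x_{n-1}$, identity (4) gives, for all $\theta$ and $\xi$,
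$$g_{\theta_n}(\xi)\,p_n(x,\xi)=g_\theta(x)\,\mathbb E_x^\theta\big[e^{-R_n}\varphi(\xi-S\theta_n-Ae_{n-1}-a_{n-1})\big].$$
Choose $\theta=B^n\vartheta(\xi)$. Then $g_{\theta_n}(\xi)=e^{I(\xi)}$ and $\xi-S\theta_n\in K$. If $|x-S\theta|\le M$, Jensen's inequality and Lemma 2.2(i) bound the last expectation from below by some $c_M>0$. For such $\xi$ we obtain $p_n(x,\xi)\ge c_Me^{-I(\xi)}g_\theta(x)$. Integrate against $\beta^nh$.

(iii) Write $\nu_n=\nu_n^h$. We have $\nu_n(B^{-j}E)=\beta^{-j}\nu_{n+j}(E)$, and $MD\subset B^{-j}(D/2)$ once $j\ge C\ln(2+M)$. Hence
$$\nu_n(MD)\le C(1+M)^C\sup_{m\ge n}\nu_m(D/2).\tag{7}$$
Because $\vartheta(\xi)-S^{-1}\xi$ is bounded, for large $n$ we also have
$$\nu_n(D/2)\le N_n(h)\le\nu_n(2D).\tag{8}$$

The function $g_\theta(x)$ has Gaussian decay in $\theta$, locally uniformly in $x$. So (i), (7) and (8) give $L^nh\le C\sup_{m\ge n}N_m(h)$ on any given compact set, for large $n$. Next, $P^nh\le L^nh$. Finally, (ii) and (8) give $N_n(h)\le C(x)P^nh(x)$ for large $n$. These three inequalities prove both versions of the claim. ■

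Put $\rho_\theta(x)=\mathbb E_x^\theta e^{-R_\infty}$. Under (P.1) this number is strictly positive, by Lemma 2.2(i).

**Theorem 2.2.** *[Representation] Assume (P.1).*

*(i) For $\mu\in\mathcal M$, the function $k_\mu=\int g_\theta\,\rho_\theta\,\mu(d\theta)$ satisfies $Pk_\mu=k_\mu\le W_\mu$, and $W_\mu-k_\mu$ is negligible.*

*(ii) If $h\ge0$ is finite and Borel, and $Ph\le h$, then $h-W_\mu$ is negligible for some $\mu\in\mathcal M$.*

*(iii) If $\mu,\mu'\in\mathcal M$ and $(W_\mu-W_{\mu'})^+$ is negligible, then $\mu\le\mu'$. In particular, the measure in (ii) is unique.*

*Proof.* Let $h$ be as in (ii). The sequence $P^nh$ decreases to a function $k$, and $Pk=k$ by dominated convergence. Since $P^n(h-k)\to0$, Theorem 2.1(iii) shows that $h-k$ is negligible.

(i) Take $h=W_\mu$. Identity (5) with $Y=1$ shows that $k=k_\mu$.

(ii) By (i), it suffices to show that $k=k_\mu$ for some $\mu\in\mathcal M$.

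We first dominate $k$. Theorem 2.1(ii) gives $\nu_n^k(D)\le Ck(0)$ for all $n\ge1$. By (7), the measures $\nu_n^k$ have uniformly polynomial growth. A subsequence of their Cesàro means therefore converges vaguely, and the integrals of $\theta\mapsto g_\theta(x)$ converge as well. The limit belongs to $\mathcal M$ because $\nu_{n+1}^k=\beta B_*\nu_n^k$. For every $n$,
$$k=P^nk\le L^nk\le\varphi(0)W_{\nu_n^k}.$$
Averaging and passing to the limit, we obtain $k\le W_\nu$ for some $\nu\in\mathcal M$. If $\nu=0$ we are done.

Otherwise let $u=k/W_\nu$, which takes values in $[0,1]$, and let $\psi_n(\theta)=\mathbb E_0^\theta u(x_n)$. By (5),
$$k(x)=\int g_\theta(x)\,\mathbb E_x^\theta[u(x_n)e^{-R_n}]\,\nu(d\theta).$$
For fixed $\theta$, $x$ and $m$, Lemma 2.2(ii) gives
$$\mathbb E_x^\theta[u(x_n)\mid x_0,\dots,x_m]-\psi_n(\theta)\to0.$$
Moreover $e^{-R_m}\to e^{-R_\infty}$ in mean. It follows that
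$$\mathbb E_x^\theta[u(x_n)e^{-R_n}]-\psi_n(\theta)\rho_\theta(x)\to0,$$
and dominated convergence yields
$$k(x)=\lim_n\int\psi_n(\theta)\,g_\theta(x)\,\rho_\theta(x)\,\nu(d\theta).\tag{9}$$

Shifting time by one period replaces $\theta$ by $B^{-1}\theta$. So Lemma 2.2(ii) also gives $\psi_{n+1}(\theta)-\psi_n(B^{-1}\theta)\to0$. Let $\psi$ be a weak-star limit point in $L^\infty(\nu)$ of the Cesàro means of $\psi_n$. Composition with $B^{-1}$ is weak-star continuous, because $B_*\nu$ is a multiple of $\nu$. Hence $\psi=\psi\circ B^{-1}$ almost everywhere, and $\mu=\psi\nu$ belongs to $\mathcal M$. By (9), $k=k_\mu$.

(iii) Let $\chi:\mathbb R^d\to[0,1]$ be continuous, and use (5) with $x=0$ and $Y=\chi(B^nS^{-1}x_n)$. Under $\mathbb E_0^\theta$ we have $B^nS^{-1}x_n=\theta+B^nS^{-1}e_n\to\theta$ in probability. Since $P^n(W_\mu-W_{\mu'})^+\to0$, we obtain in the limit
$$\int\chi(\theta)\,g_\theta(0)\rho_\theta(0)\,\mu(d\theta)\le\int\chi(\theta)\,g_\theta(0)\rho_\theta(0)\,\mu'(d\theta).$$
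The density $g_\theta(0)\rho_\theta(0)$ is strictly positive and $\chi$ is arbitrary, so $\mu\le\mu'$. ■

## 3 Applications to Dynamic Programming

By a *solution* to a Bellman equation $f=Tf$ we mean a real-valued Borel function for which the expectations in $Tf$ are defined and the equation holds at every state.

### 3.1 Bounded controls

We keep the notation of Section 2. Consider the problem of maximizing $\mathbb E\sum_{t\ge0}\beta^tF(x_t,a_t)$ subject to $x_{t+1}=Ax_t+a_t+\varepsilon_{t+1}$ and $a_t\in U$. Its Bellman operator is
$$Tf(x)=\sup_{a\in U}\big\{F(x,a)+\beta\,\mathbb E f(Ax+a+\varepsilon)\big\}.$$

**Assumption (H1).** $F$ is continuous on $\mathbb R^d\times U$, and $|F(x,a)|\le Ce^{C|x|}$.

**Assumption (H2).** The pair $(A,U)$ satisfies (P.1).

One example is a firm whose discrete decisions shift a scalar autoregressive log productivity. Another is one-sector Cobb–Douglas growth with power or logarithmic utility, when the saving rate is confined to a compact subset of $(0,1)$.

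Under (H1) it is standard that the value function is $V=\lim_nT^n0$ and that it has exponential growth; see Hernández-Lerma and Lasserre (1999, Chapter 8).

Let $\mathcal F$ be the set of Borel functions $f:\mathbb R^d\to\mathbb R$ such that $f(x)\ge-Ce^{C|x|}$ for some $C$. No upper bound is imposed. For $f\in\mathcal F$ the iterates $T^nf$ are defined with values in $(-\infty,+\infty]$, and
$$T^nf\le T^nf'+L^n|f-f'|\qquad(f,f'\in\mathcal F).\tag{10}$$

Let $m(x)=Ce^{C|x|}$ be any bound for $|F|$, and put $\omega=\sum_{n\ge0}L^nm$. The function $m$ is dominated by a finite combination of the $g_\theta$. So (1) shows that $\omega$ has exponential growth, and it is therefore negligible. By subadditivity,
$$m+L\omega\le\omega.\tag{11}$$
When a function $f\in\mathcal F$ is given, we also take $m\ge f^-$.

**Theorem 3.1.** *Assume (H1)-(H2). For every $\mu\in\mathcal M$ the sequence $T^nW_\mu$ converges, uniformly on compact sets, to a continuous solution $f_\mu\in\mathcal F$. Every solution in $\mathcal F$ equals $f_\mu$ for exactly one $\mu\in\mathcal M$. Moreover $f_0=V$, and $f_\mu\le f_{\mu'}$ if and only if $\mu\le\mu'$.*

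*Proof.* Fix $\mu\in\mathcal M$. By (11) and Theorem 2.2(i),
$$T(k_\mu-\omega)\ge-m+k_\mu-P\omega\ge k_\mu-\omega,$$
$$T(W_\mu+\omega)\le m+LW_\mu+L\omega\le W_\mu+\omega.$$
Hence $T^n(k_\mu-\omega)$ increases to a function $f_\mu$ with $k_\mu-\omega\le f_\mu\le W_\mu+\omega$. It is a solution by monotone convergence.

The difference $f_\mu-W_\mu$ is negligible. So (10) and Theorem 2.1(iii) give $T^nW_\mu\to f_\mu$ uniformly on compact sets. The Gaussian convolution of $|f_\mu|$ is finite everywhere, so that of $f_\mu$ is continuous. By the maximum theorem, $f_\mu=Tf_\mu$ is continuous.

Conversely, let $f\in\mathcal F$ be a solution. Then $Pf\le f+m$, so $h=f+\omega$ is nonnegative and satisfies $Ph\le h$. By Theorem 2.2(ii), $f-W_\mu$ is negligible for some $\mu$. So is $f-f_\mu$, and (10) gives
$$|f-f_\mu|\le L^n|f-f_\mu|\to0.$$

If $\mu\le\mu'$, then $f_\mu\le f_{\mu'}$ because $T$ is monotone. If $f_\mu\le f_{\mu'}$, then $(W_\mu-W_{\mu'})^+$ is negligible, and Theorem 2.2(iii) gives $\mu\le\mu'$. This also proves that $\mu$ is unique. ■

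**Theorem 3.2.** *Assume (H1)-(H2), and let $f\in\mathcal F$.*

*(i) $T^nf\to V$ pointwise if and only if $N_n(f)\to0$. The convergence is then uniform on compact sets.*

*(ii) If $\limsup_nN_n(f)<\infty$, the iterates are eventually uniformly bounded on each compact set. Otherwise $\limsup_nT^nf(x)=+\infty$ at every $x$.*

*Proof.* By (10), $|T^nf-V|\le L^n|f-V|$. Following the rule $\pi$ gives $T^nf\ge P^nf-\omega$, and $P^nf^-\le\omega$. Hence
$$P^n|f|\le T^nf+3\omega.\tag{12}$$
Since $V$ is negligible, Theorem 2.1(iii) now gives (ii) and the sufficiency in (i).

Suppose that $T^nf\to V$ pointwise. By (12), $\limsup_nP^n|f|(x)\le Ce^{C|x|}$ for all $x$. Write $\nu_n=\nu_n^{|f|}$, and let $E_z$ be the unit cube centered at $z\in\mathbb Z^d$. For $\theta\in E_z$ we have $g_\theta(Sz)\ge e^{c|z|^2-C}$. Theorem 2.1(ii), applied at $x=Sz$, gives
$$\limsup_n\nu_n(E_z)\le Ce^{C|z|-c|z|^2}.$$
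The right side is summable over $z$. So there is a single constant $C_0$ such that $\limsup_n\nu_n(E)\le C_0$ for every bounded set $E$.

Taking $E=B^{-j}(2D)$ yields $\limsup_n\nu_n(2D)\le\beta^jC_0$ for every $j$. By (8), $N_n(f)\to0$. ■

**Remark 3.1.** (i) The existence step in Theorem 3.1 is the iteration between a subsolution and a supersolution used in Theorem 2.2 of Le Van, Morhaim and Vailakis (2008). They impose transversality on the end points of the order interval. Here the end points violate it when $\mu\ne0$, and only their difference is negligible.

(ii) Weighted norm arguments use a finite weight $w$ with $Lw\le\zeta w$ for some $\zeta<1$. Theorem 2.1(ii) then forces $N_n(w)=O(\zeta^n)$. The basin of $V$ also contains functions for which $N_n(f)$ tends to zero more slowly than any geometric sequence. It is thus strictly larger than the union of all such weighted classes, intersected with $\mathcal F$.

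(iii) Some lower bound on the solutions is needed. If $U=\{0\}$ and $F=0$, then $-W_\mu$ is a solution as well.

The next result shows that (H2) cannot be dropped from Theorem 3.1.

**Proposition 3.1.** *Let $d=2$, $F=0$ and $U=\{(1,0),(-1,0)\}$, and let $\Omega$ be the identity. Let $A$ be $\alpha\in(0,1)$ times a rotation by an irrational fraction of a full turn. Then the Bellman equation has a nonnegative solution that is not bounded above by any $W_\mu$ with $\mu\in\mathcal M$. Since $T^nW_\mu\le W_\mu$, this solution is not of the form $\lim_nT^nW_\mu$.*

*Proof.* See Appendix. ■

### 3.2 Logarithmic returns

We turn to the economy of Long and Plosser (1983), with fixed labor inputs. Controls and returns are now unbounded from below at every state.

The state $x\in\mathbb R^d$ is the vector of log outputs. The planner chooses consumption shares $s_{0j}>0$, and input shares $s_{ij}>0$ for the pairs with $A_{ij}>0$, subject to $\sum_{i\ge0}s_{ij}\le1$ for each good $j$. Put $b_i(s)=\sum_jA_{ij}\ln s_{ij}$. The Bellman operator is
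$$Tf(x)=\sup_s\Big\{\sum_j\gamma_j(x_j+\ln s_{0j})+\beta\,\mathbb E f(Ax+b(s)+\varepsilon)\Big\}.$$

**Assumption (H3).** The weights $\gamma_j$ are positive. The matrix $A$ is nonnegative and primitive, with Perron root $\lambda<1$; it need not be invertible. The shocks are i.i.d., centered and Gaussian, with positive definite covariance $\Omega$.

The value function is $V(x)=v\cdot x+v_0$, where $v=\gamma+\beta A^\top v$ and $v_0$ is a constant. The optimal shares are $s^*_{0j}=\gamma_j/v_j$ and $s^*_{ij}=\beta v_iA_{ij}/v_j$.

Let $p$ be the positive vector with $A^\top p=\lambda p$ and $\sum_jp_j=1$. The supremum $\bar b$ of $p\cdot b(s)$ corresponds to the input shares $\bar s_{ij}=p_iA_{ij}/(\lambda p_j)$, which leave nothing for consumption. Define
$$t(x)=p\cdot x-\frac{\bar b}{1-\lambda},\qquad QH(t)=\beta\,\mathbb E H(\lambda t+p\cdot\varepsilon).$$

In this subsection, $S$, $\mathcal M$, $W_\mu$ and $N_n$ refer to the scalar problem with coefficient $\lambda$, shock $p\cdot\varepsilon$ and $U=\{0\}$, for which $L=P=Q$. Thus $S=p\cdot\Omega p/(1-\lambda^2)$. An element of $\mathcal M$ amounts to a pair of finite measures, one on $(1,1/\lambda]$ and one on $[-1/\lambda,-1)$. Put
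$$J_\mu(t)=\int\operatorname{sgn}(\theta)\,e^{\theta t-S\theta^2/2}\,\mu(d\theta).$$

**Theorem 3.3.** *Assume (H3). The map*
$$\mu\mapsto\lim_nT^n(V+J_\mu\circ t)$$
*is a bijection from $\mathcal M$ onto the set of all solutions. Every solution is continuous and has the form $V+H\circ t$ with $H$ nondecreasing.*

*Proof.* **Step 1: reduction to one variable.** Let $f$ be a solution. Goods can be discarded, so $f=Tf$ is nondecreasing.

The expectation $\mathbb E|f(y+\varepsilon)|$ is finite for every $y$. For the positive part, note that $y$ lies below some feasible mean $Ax+b(s)$. For the negative part, take $x$ so low that all its feasible means lie below $y$, and use $f(x)>-\infty$.

We have $T(V+h)=V+T_0h$, where
$$T_0h(x)=\sup_s\{-q(s)+\beta\,\mathbb E h(Ax+b(s)+\varepsilon)\},$$
$$q(s)=(1-\beta)v_0-\sum_j\gamma_j\ln s_{0j}-\beta v\cdot b(s)\ \ge\ q(s^*)=0.$$

Let $h=f-V$, and let $y$ satisfy $p\cdot y>0$. By the Perron–Frobenius theorem, $A^ny\ge0$ for large $n$. Since $f$ is nondecreasing, $h\le h(\cdot+A^ny)+v\cdot A^ny$. Applying $T_0^n$ gives
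$$h\le h(\cdot+y)+\beta^nv\cdot A^ny.$$
Letting $n\to\infty$, we find that $t(x)<t(x')$ implies $h(x)\le h(x')$. So $h$ agrees almost everywhere with a nondecreasing function of $t(x)$. Since $h=T_0h$ and $\varepsilon$ has a density, $h=H\circ t$ everywhere, where $H$ is a nondecreasing fixed point of
$$T_1H(t)=\sup_s\{-q(s)+\beta\,\mathbb E H(\lambda t-\ell(s)+p\cdot\varepsilon)\},\qquad \ell(s)=\bar b-p\cdot b(s)\ge0.$$
Conversely, every such fixed point gives a solution.

For nondecreasing $H$, shares with $\ell(s)>\ell(s^*)$ do no better than $s^*$. The supremum therefore involves a bounded set of means, and $T_1H$ is continuous whenever $Q|H|$ is finite.

**Step 2: comparison with $Q$.** Let $0<\eta\le1$. Write $C_\eta$ for a bound of the form $C(1+|\ln\eta|)$. The shares $s_{ij}=e^{-\eta}\bar s_{ij}$ and $s_{0j}=1-e^{-\eta}$ have $\ell(s)=\lambda\eta$ and $q(s)\le C_\eta$. Hence, for nondecreasing $H$ with $Q|H|$ finite,
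$$QH(\cdot-\eta)-C_\eta\le T_1H\le QH.\tag{13}$$

The function $QH^+$ is bounded on $(-\infty,0]$, and $QH^-$ is bounded on $[0,\infty)$. So (13) implies
$$QH^+\le(T_1H)^+(\cdot+1)+C,\qquad QH^-\le(T_1H)^-+C,\tag{14}$$
with $C$ depending on $H$. If $H$ is a fixed point, induction shows that $Q^n|H|$ is finite for all $n$.

Now let $H$ be any nondecreasing function with this property. Use (13) with $\eta\lambda^j2^{-j-1}$ in place of $\eta$ at date $j$. The resulting shifts amount to a shift of at most $\eta$ in the initial state, and the discounted costs sum to at most $C_\eta$. Thus, uniformly in $n$,
$$Q^nH(\cdot-\eta)-C_\eta\le T_1^nH\le Q^nH.\tag{15}$$

If $H$ is a fixed point, then $H\le QH$. By (15), $Q^nH$ increases to a finite nondecreasing function $J=QJ$, and
$$J(\cdot-\eta)-C_\eta\le H\le J\qquad(0<\eta\le1).\tag{16}$$

**Step 3: $J=J_\mu$ for a unique $\mu$.** The function $QJ^+-J^+=QJ^--J^-$ lies between $0$ and $\min(QJ^+,QJ^-)$, so it is bounded. Hence $Q^nJ^\pm$ increase to nonnegative fixed points of $Q$ that differ from $J^\pm$ by bounded functions.

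By Theorem 3.1, with $U=\{0\}$ and $F=0$, these fixed points equal $W_{\mu_\pm}$ for some $\mu_\pm\in\mathcal M$. Since $W_{\mu_+}$ is bounded on $(-\infty,0]$, the measure $\mu_+$ is carried by $(0,\infty)$. Likewise $\mu_-$ is carried by $(-\infty,0)$. Thus $J=J_\mu$ with $\mu=\mu_++\mu_-$. The measure is unique by the uniqueness theorem for Laplace transforms.

**Step 4: each $J_\mu$ comes from exactly one $H$.** Suppose that two fixed points $H_1,H_2$ satisfy (16) with the same $J$. Then $H_1\le H_2(\cdot+\eta)+C_\eta$. Take $\eta=\lambda^n\tau$ with $0<\tau\le1$, and apply $T_1^n$:
$$H_1\le H_2(\cdot+\tau)+\beta^nC(1+n+|\ln\tau|).$$
Letting $n\to\infty$ and then $\tau\to0$ gives $H_1\le H_2$. By symmetry, $H_1=H_2$.

Finally, let $J=J_\mu$ for a given $\mu\in\mathcal M$. This function is continuous, nondecreasing and fixed by $Q$, and $|J|\le W_\mu$. By (13) and (15), $T_1^nJ$ decreases to a function $H$ that satisfies (16). By Dini's theorem the Gaussian convolutions converge uniformly on bounded sets, so $T_1H=H$.

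Applying $Q^n$ to (16) with $\eta=\lambda^n\tau$ gives $J(\cdot-\tau)\le\lim_nQ^nH\le J$. Hence $\lim_nQ^nH=J$. Since $T^n(V+J\circ t)=V+(T_1^nJ)\circ t$, the proof is complete. ■

The case $d=1$, $\gamma=1$, $A=\alpha$ is the logarithmic Cobb–Douglas version of the model of Brock and Mirman (1972). There $t(x)=x$ is log output and $S=\Omega/(1-\alpha^2)$.

**Theorem 3.4.** *Assume (H3) with $d=1$, $\gamma=1$ and $A=\alpha$, and put $\kappa=\ln\beta/\ln\alpha$. Let $f:\mathbb R\to\mathbb R$ be nondecreasing. The iterates $T^nf$ are all real-valued and converge pointwise to $V$ if and only if*
$$\int_{-M}^{M}|f(x)|\,e^{-x^2/(2S)}\,dx=o(M^\kappa)\qquad\text{as }M\to\infty.\tag{17}$$

*Proof.* Since $\alpha^\kappa=\beta$, condition (17) says that $N_n(f)\to0$. If $Q^n|f|$ is finite for all $n$, the argument for (15) gives
$$Q^nf(x-1)-C(1+|x|)\le T^nf(x)\le Q^nf(x)+C(1+|x|).\tag{18}$$

Assume (17). By Theorem 2.1 and (7), $Q^n|f|$ is finite and tends to zero. The iterates are real-valued by (18), and
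$$T^nf\le T^n0+Q^nf^+\to V.$$

For the lower bound, fix $m$. Save the optimal fraction $\alpha\beta$ before date $m$, and the fraction $\exp(-\alpha^j2^{-j-1})$ at each date $j\ge m$. There is $C_m$ such that the state stays above the path with no consumption that starts from $x-C_m$. The terminal term after $n$ periods is therefore at least $-Q^nf^-(x-C_m)$, which tends to zero. The total return of this plan is $V(x)+O(m\beta^m)$. Letting $m\to\infty$ gives $\liminf_nT^nf\ge V$.

Conversely, suppose that the iterates are real-valued and converge to $V$. Subtracting a constant, we may assume $f(0)=0$. As in Step 1 above, $Q|T^nf|$ is finite for every $n$. The inequalities (14) hold for each pair $T^nf$, $T^{n+1}f$, with $C$ replaced by $C_n(1+|x|)$. Hence $Q^n|f|$ is finite for all $n$. By (18), $\limsup_n|Q^nf(x)|\le C(1+|x|)$.

Let $\varphi_n$ be the centered normal density with variance $S_n=S(1-\alpha^{2n})$. Since $\xi f(\xi)\ge0$, for $x>0$ we have
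$$Q^nf(x)-Q^nf(-x)=2\beta^ne^{-\alpha^{2n}x^2/(2S_n)}\int|f(\xi)|\,\varphi_n(\xi)\sinh\Big(\frac{\alpha^n|\xi|x}{S_n}\Big)d\xi.$$
On the set $S\alpha^{1-n}<|\xi|\le S\alpha^{-n}$ we have $\varphi_n(\xi)\ge ce^{-\xi^2/(2S)}$, and the hyperbolic sine is at least $\sinh(\alpha x)$. Therefore
$$\limsup_n\big(N_n(f)-\beta N_{n-1}(f)\big)\le\frac{C(1+x)}{\sinh(\alpha x)}.$$
Letting $x\to\infty$ shows that $N_n(f)-\beta N_{n-1}(f)\to0$. Hence $N_n(f)\to0$. ■

**Remark 3.2.** (i) Theorem 3.4 answers, for this economy, the question raised in Remark 3.8(iv) of Le Van, Morhaim and Vailakis (2008). For example, suppose that $f$ is nondecreasing, bounded from below, and asymptotic to $x^ye^{x^2/(2S)}$ as $x\to\infty$. Then the iterates converge to $V$ exactly when $y<\kappa-1$.

(ii) The restriction to nondecreasing $f$ costs little, because $Tf$ is nondecreasing whenever it is defined. If $Tf$ is real-valued, one applies the test to it.

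## 4 Appendix-Proofs

### 4.1 Lemma 2.1

*Proof.* Put $z=a(\theta)-a(\theta+\eta)$. Then $r(\theta,\eta)=\theta\cdot z$ and $(\theta+\eta)\cdot z\le0$. Hence
$$0\le r(\theta,\eta)=\theta\cdot z\le|z|\min(|\theta|,|\eta|).\tag{19}$$

(i) Here $a=\nabla\sigma$ away from the origin, and it is homogeneous of degree zero. So $|z|\le C/|\theta|$ when $|\theta|\ge2$ and $|\eta|\le1$. By (19), $\delta(\theta)\le C\min(\|\theta\|,1/\|\theta\|)$. Since $B$ is a strict contraction, the sum over any orbit is bounded by two geometric series.

(ii) Let $A$ be $\alpha$ times the identity, and put $\Lambda=\alpha^{-2}$. Treating even and odd $j$ separately, it suffices to bound $\sum_{i\in\mathbb Z}r(\Lambda^{-i}\theta,\eta)$ uniformly in $\theta$ and $|\eta|\le1$.

For $t>0$ let $u(t)=(\sigma(\theta+t\eta)-\sigma(\theta))/t$. Then $|u|\le\max_{a\in U}|a|$. With $a=a(\theta+t\eta)$ we have
$$r(\theta/t,\eta)=\eta\cdot a-u(t),\qquad \sigma(\theta+\Lambda t\eta)\ge\sigma(\theta+t\eta)+(\Lambda-1)t\,\eta\cdot a.$$
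It follows that
$$r(\theta/t,\eta)\le\frac{\Lambda}{\Lambda-1}\big(u(\Lambda t)-u(t)\big).$$
The sum over $t=\Lambda^i$ telescopes.

(iii) Each $a(\theta)$ is a vertex, so $z$ ranges over a finite set. Let $M=1+\operatorname{diam}U$. By (19), and again separating parities, it suffices to bound
$$\sum_{i\in\mathbb Z}|u_i|\,\mathbf 1\{|u_i|\le M\},\qquad u_i=z\cdot B^{2i}\theta,$$
uniformly in $\theta$.

The eigenvalues of $B^2$ lie in $(0,1)$. So $u_i$ is the restriction to $\mathbb Z$ of a real exponential polynomial $u$ of order at most $d$, which tends to zero at $+\infty$. By Rolle's theorem, each of $u\pm M$ has at most $d$ real zeros. Hence $\{|u|\le M\}$ is a union of at most $2d+1$ intervals.

By the Cayley–Hamilton theorem, $u_i$ obeys a fixed stable linear recurrence of order $d$. Once $d$ consecutive terms are bounded by $M$, the absolute values of all later terms sum to at most $CM$. Each interval therefore contributes at most $CM$. ■

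### 4.2 Lemma 2.2

*Proof.* (i) By (6), $e_t$ is the sum of a vector bounded by $C_M$ and a centered Gaussian vector with covariance at most $S$. This gives the moment bound, and uniform Gaussian tail bounds for $y_t=Ae_{t-1}+a_{t-1}$.

For $t\ge1$, the density of $e_t$ at $e$ is $\mathbb E_x^\theta\varphi(e-y_t)$. Splitting according to whether $|y_t|>|e|/2$ shows that it is at most $C_M\exp(-c|e|^2)$. The density of $\eta_t=B^{-1}S^{-1}e_t$ satisfies a bound of the same form.

By the definition of $\pi$, we have $R_\infty=\sum_{t\ge0}r(\theta_{t+1},\eta_t)$. The term $t=0$ is at most $C_M$, by (19). Homogeneity gives $\int_{|\eta|\le m}r(\theta,\eta)\,d\eta=m^{d+1}\delta(\theta/m)$. Therefore
$$\sum_{t\ge1}\mathbb E_x^\theta\,r(\theta_{t+1},\eta_t)\le C_M\sum_{m\ge1}e^{-c(m-1)^2}m^{d+1}\sum_{t\ge1}\delta(B^{-t-1}\theta/m).$$
By (P.1) the right side is bounded uniformly in $\theta$.

(ii) Couple two copies $e_t,e_t'$ of (6) maximally at each step, and keep them together once they meet. Their first moments are bounded in $t$. By Fatou's lemma, $\liminf_t(|e_t|+|e_t'|)<\infty$ almost surely.

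When both copies lie in a given ball, the conditional probability that they meet at the next step is bounded away from zero, because both transition laws are Gaussian with covariance $\Omega$ and bounded means. By the conditional Borel–Cantelli lemma, the copies meet almost surely. ■

### 4.3 Proposition 3.1

*Proof.* Here $T=L$, and we may take $\Delta=\{1<|\theta|\le1/\alpha\}$. A superscript $1$ denotes the first coordinate. A *plan* is a sequence of Borel decision rules. Recall that (5) holds for every plan.

**Step 1: measures against which every plan has large regret.** We claim that for every open disc $O\subset\Delta$ and every $k\ge1$ there are a finitely supported probability $\nu$ on $O$ and an integer $n_k$ such that
$$\int\mathbb E_x^{B^j\theta}[e^{-R_n}]\,\nu(d\theta)\le2^{-k}\tag{20}$$
for every plan, every $x$, and all $j$ with $-k\le j\le n-n_k$.

Fix $\eta>0$ and an integer $N$. Since the rotation is irrational, there are arbitrarily large $t$ for which $B^{-t}O$ contains a disc of radius $3\eta$ centered on the axis $\{\theta^1=0\}$. Choose such a date $t_1>k$. This disc contains two open discs, one in $\{\theta^1>\eta\}$ and one in $\{\theta^1<-\eta\}$. Let $O_+,O_-\subset O$ be their images under $B^{t_1}$.

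Repeat the construction inside each new disc, with later dates, for $N$ rounds. For each $b\in\{\pm1\}^N$ pick a point $\theta(b)$ in the corresponding final disc. The date $t_i$ depends only on $b_1,\dots,b_{i-1}$. Let $\nu$ be the law of $\theta(b)$ when $b$ is uniform, and let $n_k$ be the largest date used.

Draw $b$ uniformly, run the process with parameter $B^j\theta(b)$, and put $X_i=b_i\,a^1_{t_i+j-1}\in\{\pm1\}$. Whenever $X_i=-1$, the regret at date $t_i+j$ is at least $2\eta$.

Reversing $b_l$ changes the mean of the shock at each date $t\le t_l+j$ by at most $6\eta\alpha^{t_l+j-t}$. By Pinsker's inequality, the joint law of these shocks changes by at most $C\eta$ in total variation. For $i<l$, the product $X_iX_l$ equals $b_l$ times a function of these shocks and of $b_1,\dots,b_{l-1}$. Hence $|\mathbb EX_iX_l|\le C\eta$, and
$$\mathbb E\Big(\sum_iX_i\Big)^2\le N+C\eta N^2.$$
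If $\sum_iX_i\le N/2$, then $R_n\ge\eta N/2$. By Chebyshev's inequality, the left side of (20) is at most $4/N+4C\eta+e^{-\eta N/2}$. Taking $\eta$ small and then $N$ large proves the claim.

**Step 2: construction of the solution.** Apply the claim to pairwise disjoint discs to obtain probabilities $\nu_k$, $k\ge1$. Put
$$\mu_k=\sum_{j\in\mathbb Z}\beta^jB^j_*\nu_k\in\mathcal M,\qquad h_k=\lim_nL^nW_{\mu_k}.$$
The limit is decreasing, so $Lh_k\le h_k$.

Let $G_j(x)=\beta^j\sup_{\theta\in\Delta}g_{B^j\theta}(x)$. Then $\sum_j(1+|j|)G_j(x)<\infty$. Since $U$ is finite, $L^nW_{\mu_k}(x)$ is attained by a plan. So (5) and (20) give
$$h_k\le2^{-k}\sum_jG_j+\sum_{j<-k}G_j.$$
Hence $\bar h=\sum_kh_k$ is finite, and $L\bar h\le\bar h$.

Let $u=\sup_{k,\theta}\mu_k(\{\theta\})g_\theta$. By (1), $u\le Lu$ and $\mu_k(\{\theta\})g_\theta\le h_k$. Thus $L^nu$ increases to a solution $h$ with $u\le h\le\bar h$.

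**Step 3: no $W_\mu$ dominates $h$.** Suppose that $h\le W_\mu$ with $\mu\in\mathcal M$. Then, for all $k$, $\theta$ and $n$,
$$\mu_k(\{\theta\})\,g_{\theta_n}\le\beta^nW_\mu=\int g_{\theta_n'}\,\mu(d\theta').$$
Evaluate both sides at $x=S\theta_n$. Since $\Psi$ is Lipschitz, the ratio $g_{\theta_n'}(x)/g_{\theta_n}(x)$ is at most $C\exp(-c\alpha^{-2n}|\theta'-\theta|^2)$, and it equals one at $\theta'=\theta$. Dominated convergence gives $\mu_k(\{\theta\})\le\mu(\{\theta\})$.

The probabilities $\nu_k$ have disjoint supports in $\Delta$. So $\mu(\Delta)=\infty$, a contradiction. ■
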